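# Soft-thresholding with an unmatched adjoint: a numerical range criterion for frame-based image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modified linearized Bregman algorithm (MLBA), the transpose of the blurring matrix $A$ is often replaced by a more convenient matrix. The residual is then multiplied by a matrix $Z$ for which $ZA$ is not symmetric. We ask when such an iteration, convergent without thresholding, remains convergent with it. We prove that if the numerical range of $ZA$ lies in $\{|z-1|<1\}\cup\{0\}$ and the preconditioned system is solvable, then the iteration converges for every tight frame and every threshold. For two-channel images and arbitrary initial guesses, the condition is also necessary.

We then consider antireflective boundary conditions and a quadrantally symmetric blur, for which the unthresholded iteration always converges. Take linear B-spline framelets with at least two levels, and a nonsingular blur that is sufficiently wide and smooth in terms of the preconditioning parameter. Except for countably many values of that parameter, the MLBA started at zero fails to converge for almost all data in an open set. Convergence is restored, for every quadrantally symmetric blur and all parameters, if the frame treats corners, edges and interior separately. Finally, the circulant approximated Tikhonov preconditioner violates the condition on large images whenever the symbol of the blur has a zero.

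## 1 Introduction

A blurred picture records at each pixel an average of the scene, weighted by the point spread function (PSF). Near the border this average involves points outside the picture, which are expressed through the unknown pixels by boundary conditions (BCs). For an $n\times n$ image one obtains a system
$$\mathbf g=A\mathbf f+\boldsymbol\eta$$
in $N=n^2$ unknowns, where $A$ is ill-conditioned and $\boldsymbol\eta$ is noise.

In the synthesis approach one writes $\mathbf f=W^T\mathbf x$ and looks for sparse coefficients $\mathbf x$. Here $W\in\mathbb R^{s\times N}$ is a tight frame, that is, $W^TW=I$, and its rows are called atoms. Let $\mathbf S_\mu$ apply $t\mapsto\operatorname{sgn}(t)\max\{|t|-\mu,0\}$ to each component. We study the iteration
$$\mathbf z^{k+1}=\mathbf z^k+WZ(\mathbf g-AW^T\mathbf x^k),\qquad \mathbf x^k=\mathbf S_\mu(\mathbf z^k).\tag{1}$$
For $Z=A^TP$, with $P$ symmetric positive definite, this is the MLBA of Cai, Osher and Shen [3]. It is then gradient descent on a dual problem [17], and its convergence is well understood [3, 10, 17].

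Cai, Donatelli, Bianchi and Huang [4] adapted (1) to accurate BCs, using matrices $Z$ that are not of this form. With antireflective BCs [16] they take, among other choices,
$$Z=A'(AA'+\alpha I)^{-1},\qquad\alpha>0,\tag{2}$$
where $A'$ is the reblurring matrix of [8], built from the rotated PSF. Their Algorithm 4 takes
$$Z=C^T(CC^T+\alpha I)^{-1},\tag{3}$$
where $C$ is, in general, the blurring matrix with periodic BCs.

Both choices come from linear iterative methods, where symmetry is not needed. For $\mu=0$, iteration (1) converges for all exact data and initial guesses exactly when the eigenvalues of $B=ZA$ lie in
$$\mathbb D=\{z\in\mathbb C:|z-1|<1\}\cup\{0\}$$
and the eigenvalue $0$, if present, is semisimple; see [6, 9] for analyses of this kind. This leads to the question of the present paper.

*Can thresholding destroy the convergence of the linear iteration, and for which $Z$ is it always harmless?*

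The existing theory does not decide this. The results of [4], and their extension by Bianchi and Buccini [2], concern nonstationary versions of (3). They require the spectral equivalence of $A$ and $C$ introduced by Donatelli and Hanke [7]. They also require a threshold bounded by a multiple of the noise level, so that thresholding can be treated as additional noise. For other splitting methods with an unmatched adjoint, sufficient conditions are given in [5, 12, 14]. We know of no characterization for (1).

Our answer is that the spectrum must be replaced by the numerical range
$$\mathcal F(B)=\{\mathbf y^*B\mathbf y:\ \mathbf y\in\mathbb C^N,\ \|\mathbf y\|=1\}.$$

1. If $\mathcal F(B)\subset\mathbb D$ and $Z\mathbf g\in\operatorname{ran}B$, then (1) converges for every frame and threshold, and its limit solves a convex problem. For two-channel images and arbitrary initial guesses, the inclusion is necessary.
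2. For (2) with a quadrantally symmetric PSF, the loss of convergence occurs with the very framelets used in [4], on grayscale images and from $\mathbf z^0=\mathbf 0$. We prove this for nonsingular, sufficiently wide and smooth blurs, excluding countably many $\alpha$.
3. For (2) with any quadrantally symmetric PSF, convergence is restored by changing the frame along the outermost pixels.

The paper is organized as follows. Section 2 describes the blurring matrix and the frame, and Section 3 proves the criterion. Sections 4 and 5 prove the second and third results. Section 6 treats the choice (3), and Section 7 lists what remains open.

## 2 The structure of the blurring matrix and of the frame

Pixels are numbered $0,\dots,m$ in each direction, with $m=n-1$. The PSF $(H_{a,b})$ is a $p\times p$ array indexed from its center, with $p\le n$. Its entries are nonnegative and sum to one. To apply $A$, one extends the image $F$ by the BCs and forms $\sum_{a,b}H_{a,b}F(j+a,j'+b)$. The symbol is
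$$h(\theta,\theta')=\sum_{a,b}H_{a,b}\,e^{\mathrm i(a\theta+b\theta')}.$$
We write $\boldsymbol\delta_0=(1,0,\dots,0)^T$, $\mathbf 1=(1,\dots,1)^T$ and $\boldsymbol\ell=(0,1,\dots,m)^T$.

### 2.1 Antireflective boundary conditions

These BCs set $F(-j)=2F(0)-F(j)$ and $F(m+j)=2F(m)-F(m-j)$, in each direction in turn. Suppose that the PSF is quadrantally symmetric, that is, even in each index. Then $A'=A$.

We recall the eigenvectors of $A$ from [1]. Put $\theta_\nu=\nu\pi/m$ and $\mathbf q=\mathbf 1-\boldsymbol\ell/m$. Consider the basis of $\mathbb R^n$ formed by $\mathbf q$ and $\mathbf 1-\mathbf q$, to which we assign frequency $0$, and by
$$\mathbf s_\nu=(\sin j\theta_\nu)_{j=0}^m,\qquad 1\le\nu<m,$$
of frequency $\theta_\nu$. Antireflection continues each of these vectors by its defining formula. Hence the tensor product of two of them, of frequencies $\theta$ and $\theta'$, is an eigenvector of $A$ with eigenvalue $h(\theta,\theta')$.

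For the choice (2), the matrix
$$B=A^2(A^2+\alpha I)^{-1}\tag{4}$$
is therefore diagonalizable with eigenvalues in $[0,1)$, and $\operatorname{ran}Z=\operatorname{ran}B$. So the linear iteration converges for all $\alpha>0$ and all $\mathbf g$.

Moreover, $B(\mathbf v\otimes\mathbf 1)=B_1\mathbf v\otimes\mathbf 1$. The matrix $B_1$ has the eigenvalue $\phi_0$ on affine vectors and $\phi_\nu$ on $\mathbf s_\nu$, where
$$\phi_\nu=\frac{h_\nu^2}{h_\nu^2+\alpha},\qquad h_\nu=h(\theta_\nu,0).$$
The $\mathbf s_\nu$ are orthogonal, $\|\mathbf s_\nu\|^2=m/2$, and $\langle\mathbf q,\mathbf s_\nu\rangle=\frac12\cot(\theta_\nu/2)$. Since $\mathbf q-\boldsymbol\delta_0$ vanishes at both ends,
$$\boldsymbol\delta_0=\mathbf q-\frac1m\sum_{\nu=1}^{m-1}\cot\frac{\theta_\nu}2\ \mathbf s_\nu.\tag{5}$$

### 2.2 Linear B-spline framelets

We use the undecimated system of [3] with $L$ levels; in [4], $L=4$. Given $\mathbf u\in\mathbb R^n$, let $a_1$ be its extension that is even about $-\frac12$ and $m+\frac12$. For $l=1,\dots,L$, put $d_l=2^{l-1}$. The coefficients of level $l$ and center $c\in\{0,\dots,m\}$ are
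$$
\begin{aligned}
\text{type 0:}\quad&\tfrac14\big(a_l(c-d_l)+2a_l(c)+a_l(c+d_l)\big),\\
\text{type 1:}\quad&\tfrac{\sqrt2}4\big(a_l(c+d_l)-a_l(c-d_l)\big),\\
\text{type 2:}\quad&\tfrac14\big(-a_l(c-d_l)+2a_l(c)-a_l(c+d_l)\big).
\end{aligned}
$$
The first expression, taken for all $c\in\mathbb Z$, defines $a_{l+1}$. Thus $a_l$ is the convolution of $a_1$ with $\Lambda_{d_l}$, where $\Lambda_d(j)=\max\{d-|j|,0\}/d^2$.

The one-dimensional frame consists of the atoms of types 1 and 2 of all levels, and those of type 0 of level $L$. The two-dimensional frame consists of the products $\mathbf w\otimes\mathbf w'$ of two atoms of equal level, where the pair of types $(0,0)$ is kept only at level $L$.

Atoms of types 1 and 2 are orthogonal to $\mathbf 1$. The atoms of type 0 and level $l$ are the rows of a symmetric matrix $M_l$ with $M_l\mathbf 1=\mathbf 1$. The matrix $M_1$ is nonsingular, since its eigenvalues are $\cos^2(\nu\pi/2n)$ for $0\le\nu<n$.

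## 3 MLBA with an unmatched adjoint

In this section $A$ and $Z$ are arbitrary real matrices, possibly rectangular, such that $B=ZA$ is $N\times N$. Let $Z\mathbf g=B\mathbf f$ and $\mathbf z^0=W\mathbf u^0$. Then $\mathbf z^k=W\mathbf u^k$, and (1) becomes
$$\mathbf u^{k+1}=\mathbf u^k-B\mathbf e^k,\qquad\mathbf e^k=T(\mathbf u^k)-\mathbf f,\qquad T(\mathbf u)=W^T\mathbf S_\mu(W\mathbf u).\tag{6}$$
The restored image is $T(\mathbf u^k)$. Note that
$$\|T(\mathbf u)-\mathbf u\|\le\mu\sqrt s.\tag{7}$$

The function
$$\Phi(\mathbf u)=\tfrac12\|\mathbf S_\mu(W\mathbf u)\|^2-\langle\mathbf f,\mathbf u\rangle$$
is convex and coercive, and its gradient $T(\mathbf u)-\mathbf f$ is 1-Lipschitz. By [13, Theorem 2.1.5],
$$\Phi(\mathbf u)\ge\Phi(\mathbf v)+\langle\nabla\Phi(\mathbf v),\mathbf u-\mathbf v\rangle+\tfrac12\|\nabla\Phi(\mathbf u)-\nabla\Phi(\mathbf v)\|^2.\tag{8}$$

We do not ask $\Phi$ to decrease at each step. Instead we sum (8) along the trajectory and estimate the sum by Parseval's identity. This device comes from absolute stability theory [18]; see [11] for its use in optimization.

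**Theorem 1.** *Assume that $\mathcal F(B)\subset\mathbb D$ and $Z\mathbf g\in\operatorname{ran}B$. For every tight frame $W$, every $\mu\ge0$ and every $\mathbf z^0\in\operatorname{ran}W$, the sequence $\mathbf x^k$ in (1) converges to the unique solution of*
$$\min_{\mathbf x}\Big\{\mu\|\mathbf x\|_1+\tfrac12\|\mathbf x\|^2-\langle\mathbf z^0,\mathbf x\rangle:\ ZAW^T\mathbf x=Z\mathbf g\Big\}.\tag{9}$$

*Proof.* Apply (8) with $\mathbf u=\mathbf u^k$ and $\mathbf v=\mathbf u^{k+1}$:
$$\Phi(\mathbf u^k)-\Phi(\mathbf u^{k+1})\ge\tfrac12\|\mathbf e^k\|^2+\tfrac12\|\mathbf e^{k+1}\|^2-\langle\mathbf e^{k+1},(I-B)\mathbf e^k\rangle.$$
With $\mathbf v$ a minimizer, (8) also gives $\Phi(\mathbf u^K)-\min\Phi\ge\frac12\|\mathbf e^K\|^2$. Adding these inequalities, we obtain for every $K$
$$Q_K:=\sum_{k=0}^K\|\mathbf e^k\|^2-\sum_{k=0}^{K-1}\langle\mathbf e^{k+1},(I-B)\mathbf e^k\rangle\le\Phi(\mathbf u^0)-\min\Phi+\tfrac12\|\mathbf e^0\|^2.\tag{10}$$

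For $\zeta=e^{\mathrm i\theta}$, put
$$\hat{\mathbf e}(\zeta)=\sum_{k=0}^K\zeta^k\mathbf e^k,\qquad\Theta(\zeta)=I-\tfrac12\big(\zeta(I-B)+\bar\zeta(I-B)^T\big).$$
Parseval's identity gives
$$Q_K=\frac1{2\pi}\int_0^{2\pi}\hat{\mathbf e}^*\Theta\,\hat{\mathbf e}\,d\theta.$$
For a unit vector $\mathbf y$ we have $\mathbf y^*\Theta\mathbf y=1-\operatorname{Re}\big(\zeta(1-\mathbf y^*B\mathbf y)\big)$. By hypothesis, $1-\mathbf y^*B\mathbf y$ either equals $1$ or has modulus less than $1$. So the eigenvalues of $\Theta(\zeta)$ lie in $(0,2]$ for $\zeta\ne1$.

The determinant of $\Theta$ is a nonzero trigonometric polynomial of degree at most $N$. It can vanish only at $\zeta=1$, and to order at most $2N$. Hence the smallest eigenvalue of $\Theta$ is at least $c|1-\zeta|^{2N}$ for some $c>0$.

By (10), the sum of the squared norms of the coefficients of $(1-\zeta)^N\hat{\mathbf e}(\zeta)$ is bounded independently of $K$. This has two consequences.

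- The coefficient of $\zeta^{K+N}$ is $\pm\mathbf e^K$. So $(\mathbf e^k)$ is bounded, and by (7) so is $(\mathbf u^k)$.
- The coefficients of $\zeta^N,\dots,\zeta^K$ are $N$-th differences of $(\mathbf e^k)$. These therefore tend to zero, and by (6) so do the $(N+1)$-th differences of $(\mathbf u^k)$.

Every termwise limit of shifts $(\mathbf u^{k+j})_{j\ge0}$, along a subsequence $k\to\infty$, is thus a bounded polynomial in $j$, hence constant. By compactness, $B\mathbf e^k=\mathbf u^k-\mathbf u^{k+1}\to\mathbf 0$.

It remains to identify the limit. The matrix $B+B^T$ is positive semidefinite. If $B\mathbf v=\mathbf 0$, then $\mathbf v^T(B+B^T)\mathbf v=0$, so $B^T\mathbf v=\mathbf 0$. It follows that $\operatorname{ran}B=\operatorname{ran}B^T$.

Let $\bar{\mathbf u}$ be a cluster point of $(\mathbf u^k)$ and put $\bar{\mathbf x}=\mathbf S_\mu(W\bar{\mathbf u})$. Then $\bar{\mathbf x}$ is feasible for (9), and $W\bar{\mathbf u}$ is a subgradient of $\mu\|\cdot\|_1+\frac12\|\cdot\|^2$ at $\bar{\mathbf x}$. Also $W\bar{\mathbf u}-\mathbf z^0\in\operatorname{ran}(WB^T)$. These are the optimality conditions of (9). Its solution is unique by strict convexity, so the whole sequence $\mathbf x^k$ converges. ∎

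**Remark 2.** For $Z=A^TP$ the hypothesis reads $\|A^TPA\|<2$, and one recovers the convergence of the MLBA [3, 17]. For nonsymmetric $B$, the usual one-step descent estimate requires $\|I-B\|\le1$, which is more than is needed. For example, let
$$I-B=\begin{pmatrix}0&a\\0&0\end{pmatrix}.$$
The linear iteration converges for every $a$, the descent estimate requires $|a|\le1$, and $\mathcal F(B)\subset\mathbb D$ holds exactly when $|a|<2$.

For the converse we need the local form of $T$. Let $\mu>0$. An atom $\mathbf w$ is *active* at $\mathbf u$ if $|\langle\mathbf w,\mathbf u\rangle|>\mu$. We call $\mathbf u$ *regular* if no coefficient has modulus exactly $\mu$. Near a regular point, $T$ is affine with Jacobian
$$D=\sum_{\mathbf w\text{ active}}\mathbf w\mathbf w^T.$$

The *two-channel problem* is the one with matrices $A\oplus A$ and $Z\oplus Z$, as for two color channels with the same blur. Its frames are allowed to mix the channels.

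**Theorem 3.** *Let $\mu>0$. Assume that $(I-B)^k$ converges, but $\mathcal F(B)\not\subset\mathbb D$.*

*(i) For the two-channel problem there are an orthogonal matrix $W$, exact data and an initial guess $\mathbf z^0\in\operatorname{ran}W$ such that $\mathbf x^k$ does not converge and the residual stays bounded away from zero.*

*(ii) If $B$ is nonsingular and $\mathbf v^TB\mathbf v<0$ for some real $\mathbf v$, the same happens with one channel, for some tight frame $W$.*

*Proof.* (i) We first find $\beta\in\mathcal F(B)$ with $|1-\beta|=1$ and $\beta\ne0$. The sets $\mathcal F(B)$ and $\mathbb D$ are convex. If $\mathcal F(B)$ had empty interior, then $B$ would be normal. Its numerical range would be the convex hull of its eigenvalues and so would lie in $\mathbb D$. Hence $\mathcal F(B)$ has interior points.

Since $B\neq0$ and $(I-B)^k$ converges, $B$ has an eigenvalue in the open disc $|z-1|<1$. Thus the part of $\mathcal F(B)$ in this disc has interior points too. Take $\beta_0\in\mathcal F(B)\setminus\mathbb D$, and take a point of that part which is not on the line through $0$ and $\beta_0$. The segment between them contains the required $\beta$.

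Write $\beta=\mathbf y^*B\mathbf y$ with $\|\mathbf y\|=1$, and identify $\mathbb R^{2N}$ with $\mathbb C^N$. Complete $\mathbf y,\mathrm i\mathbf y$ to a real orthonormal basis, and let this basis form the rows of $W$. Put $\mathbf u^*=2\mu(1+\mathrm i)\mathbf y$, $\mathbf f=T(\mathbf u^*)$ and $\mathbf g=A\mathbf f$. Near $\mathbf u^*$,
$$T(\mathbf u)-\mathbf f=\mathbf y\mathbf y^*(\mathbf u-\mathbf u^*).$$
For small $\epsilon>0$, the sequence $\mathbf u^k=\mathbf u^*+\epsilon(1-\beta)^kB\mathbf y$ therefore solves (6), with $\mathbf e^k=\epsilon\beta(1-\beta)^k\mathbf y$. These errors do not converge. The residual has the constant norm $\epsilon|\beta|\,\|A\mathbf y\|>0$.

(ii) Let $\|\mathbf v\|=1$ and $D_t=(1-t)I+t\mathbf v\mathbf v^T$. The spectral radius of $I-BD_t$ is less than $1$ at $t=0$. It exceeds $1$ at $t=1$, where $BD_t$ has the eigenvalue $\mathbf v^TB\mathbf v$. So it equals $1$ for some $t\in(0,1)$. Since $BD_t$ is nonsingular, $I-BD_t$ has an eigenpair $(\zeta,\mathbf y)$ with $|\zeta|=1$ and $\zeta\ne1$. If $\zeta=-1$, take $\mathbf y$ real.

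Complete $\mathbf v_1=\mathbf v$ to an orthonormal basis $(\mathbf v_j)$. Take as atoms $\mathbf v_1$ and, for each $j\ge2$, the vector $\sqrt{1-t}\,\mathbf v_j$ and $r$ copies of $\sqrt{t/r}\,\mathbf v_j$. This is a tight frame. Choose $a$ and $r$ so that
$$a\sqrt{t/r}<\mu<a\sqrt{1-t}.$$
Then $\mathbf u^*=a\sum_j\mathbf v_j$ is regular, with Jacobian $D_t$. For $\mathbf f=T(\mathbf u^*)$ and small $\epsilon$, the sequence $\mathbf u^*+\epsilon\operatorname{Re}(\zeta^k\mathbf y)$ solves (6). It does not converge and stays away from $\mathbf u^*$. The conclusion follows because $AD_t$ is injective. ∎

Since $\mathcal F(B\oplus B)=\mathcal F(B)$, and since $\mu=0$ gives the linear iteration, the two theorems yield a characterization.

**Corollary 4.** *The two-channel iteration converges for all tight frames, all $\mu\ge0$, all exact data and all $\mathbf z^0\in\operatorname{ran}W$ if and only if $\mathcal F(ZA)\subset\mathbb D$.*

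## 4 Reblurring instead of transposition

In this section $A$ has antireflective BCs, the PSF is quadrantally symmetric, and $Z$ is given by (2). This is the method called the standard MLBA in Example 4 of [4].

### 4.1 Failure of the criterion

**Proposition 5.** *If for some $1\le\nu<m$*
$$(\phi_0-\phi_\nu)^2\cot^2(\theta_\nu/2)>8m\,\phi_0\phi_\nu,$$
*then $\mathbf v^TB\mathbf v<0$ for some real $\mathbf v$. In particular, $\mathcal F(B)\not\subset\mathbb D$.*

*Proof.* For $\mathbf v=(\boldsymbol\delta_0-a\mathbf s_\nu)\otimes\mathbf 1$, formula (5) gives
$$\frac1n\mathbf v^TB\mathbf v=\phi_0-\frac a2(\phi_0-\phi_\nu)\cot\frac{\theta_\nu}2+\frac{a^2m}2\phi_\nu.$$
The hypothesis says that this polynomial in $a$ takes a negative value. ∎

The hypothesis holds, for instance, if $h_\nu^2\le\alpha/(10m(1+\alpha))$ at some $\theta_\nu\le\pi/2$. Example 4 of [4] has a Gaussian PSF of standard deviation $2.5$, with $m=225$ and $\alpha=0.01$. There the bound is about $4\cdot10^{-6}$, whereas $h_{112}^2\approx2\cdot10^{-7}$.

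### 4.2 Failure with the B-spline framelets

In Theorem 3 the frame and the initial guess were chosen to cause trouble. We now fix the frame of Section 2.2 and the initial guess zero. Throughout, let
$$L\ge2,\qquad d=2^{L-1},\qquad R=4d-2,\qquad m\ge4d.$$
The instability comes from one atom of the coarsest level that is folded at the border. The next lemma isolates it.

**Lemma 6.** *For every $\mu>0$ there is a regular image whose Jacobian $D$ is nonsingular and satisfies $D(\mathbf v\otimes\mathbf 1)=D_1\mathbf v\otimes\mathbf 1$. Here $D_1$ is symmetric with eigenvalues in $[0,1]$, the matrix $I-D_1$ is supported in $\{0,\dots,R\}^2$, and*
$$\boldsymbol\delta_0^TD_1\mathbf 1=0,\qquad\boldsymbol\delta_0^TD_1\boldsymbol\ell=\gamma:=\frac3{16d^4}.\tag{11}$$
*The matrix $D$ does not depend on $\mu$.*

*Proof.* By scaling we may take $\mu=\frac12$. For $0\le j\le R$ put $u_j=u_j'+u_j''$, where
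$$u_j'=(-1)^j\,\frac{2j+1}4,\qquad\sum_{j\ge0}u_j''z^j=-d^2z^{3d-3}\,\frac{(1-z)^2}{1-z^d}.$$
Since $d$ is even, replacing $z$ by $-z$ shows that $(-1)^ju_j''\ge0$.

*Atoms at the border.* A one-dimensional atom of level $l$ can have a nonzero entry at pixel $0$ only if its center satisfies $c\le2d_l-1$. Call these the border atoms. They are supported in $\{0,\dots,4d_l-2\}$.

The formula for $u'$ is even about $-\frac12$ and is annihilated by the mask $[1,2,1]$. So, among the border atoms, $u'$ contributes only at level 1. Its coefficients there have modulus $\frac{\sqrt2}4$ for type 1. For type 2 they have modulus $\frac14$ at $c=0$ and $\frac34$ at $c=1$.

The sequence $u''$ vanishes for $j<3d-3$, and $2d-2<3d-3$. So it contributes only at level $L$. The generating function of $\Lambda_d$ is
$$\frac{z^{1-d}(1-z^d)^2}{d^2(1-z)^2}.$$
Hence, on $-d\le j\le3d-1$, the sequence $a_L$ vanishes except for $a_L(2d-2)=-1$ and $a_L(3d-2)=1$. For $0\le c\le2d-1$, the triple $(a_L(c-d),a_L(c),a_L(c+d))$ is therefore

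- $(0,0,-1)$ at $c=d-2$;
- $(0,-1,1)$ at $c=2d-2$;
- zero otherwise.

All resulting coefficients have modulus at most $\frac{\sqrt2}4$, except that of type 2 at $c=2d-2$, which has modulus $\frac34$.

Thus exactly two border atoms are active. One is $\frac14(-1,2,-1,0,\dots)$, which is orthogonal to $\mathbf 1$ and $\boldsymbol\ell$. The other, $\mathbf w$, comes from a sequence supported in $\{-1,\dots,4d-3\}$ with zero sum and zero first moment. Its entries at $-1$ and $0$ are $-1/(4d^2)$ and $-2/(4d^2)$. Reflection moves the first of these to pixel $0$, so
$$w_0=-\frac3{4d^2},\qquad\langle\mathbf w,\mathbf 1\rangle=0,\qquad\langle\mathbf w,\boldsymbol\ell\rangle=-\frac1{4d^2}.\tag{12}$$

*The remaining atoms.* Since $(-1)^ju_j\ge(2j+1)/4$, the coefficients of level 1 and type 2 with $1\le c\le R-1$ have modulus at least $\frac34$. Perturb $u_0,\dots,u_R$ slightly, keeping all these strict comparisons with $\mu$, so that no atom supported in $\{0,\dots,R\}$ has a coefficient of modulus $\mu$.

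Define the image to be $u_j$ on the whole of row $j$, for $j\le R$. On the rows $j>R$ take a large multiple of a generic array. Then the image is regular, and every atom with a nonzero entry beyond row $R$ is active.

Call a one-dimensional atom active if it reaches beyond $R$, or if it is supported in $\{0,\dots,R\}$ and is active for $(u_j)$. Let $D_1$ be the sum of $\mathbf w\mathbf w^T$ over these atoms. By tightness, $I-D_1$ is the corresponding sum over the inactive atoms. This gives the assertions about eigenvalues and support, and (12) gives (11).

If $\mathbf w'$ has type 1 or 2, then $\mathbf w\otimes\mathbf w'$ is orthogonal to every $\mathbf v\otimes\mathbf 1$. If $\mathbf w'$ has type 0, then $\mathbf w\otimes\mathbf w'$ is active exactly when $\mathbf w$ is. Since $M_l^TM_l\mathbf 1=\mathbf 1$, we get $D(\mathbf v\otimes\mathbf 1)=D_1\mathbf v\otimes\mathbf 1$.

Finally, let $D\mathbf y=\mathbf 0$. Then $\mathbf y=(I-D)\mathbf y$ vanishes on the rows beyond $R$, of which there are at least two. Also, $\mathbf y$ is orthogonal to all active atoms. These include the atoms of level 1 and types $(2,0)$ whose first center lies in $\{1,\dots,m-1\}$. As $M_1$ is nonsingular, each column of $\mathbf y$ has vanishing second differences. Hence $\mathbf y=\mathbf 0$. ∎

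To measure the width and smoothness of the blur, put
$$\bar H_a=\sum_bH_{a,b},\qquad E=\sum_{a\in\mathbb Z}\bar H_a^2,\qquad E'=\sum_{a\in\mathbb Z}(\bar H_{a+1}-\bar H_a)^2.$$

**Lemma 7.** *There is $c_L>0$, depending only on $L$, such that $BD$ has a negative eigenvalue whenever*
$$E'\le c_L\,\frac\alpha{1+\alpha}\,E^2.\tag{13}$$

*Proof.* It suffices to find $t>0$ with $\det(tI+B_1D_1)<0$. Put $G=(tI+B_1)^{-1}B_1$. Then
$$tI+B_1D_1=(tI+B_1)\big(I-G(I-D_1)\big),$$
and the first factor has positive determinant. The matrix $G$ has the eigenvectors of $B_1$, with eigenvalues
$$\psi_\nu=\frac{h_\nu^2}{(1+t)h_\nu^2+t\alpha}\in[0,1).$$
Define
$$\varepsilon_0=\frac1m\Big(\psi_0+2\sum_{\nu=1}^{m-1}\psi_\nu\Big)\le2,\qquad\varepsilon_2=\frac1m\sum_{\nu=1}^{m-1}\psi_\nu\theta_\nu^2\le\pi^2.$$

In what follows, implied constants depend only on $L$. For $0\le j\le R$ and $1\le j'\le R$,
$$G_{j,j'}=\frac2m\sum_{\nu=1}^{m-1}\psi_\nu\sin j\theta_\nu\,\sin j'\theta_\nu=O(\varepsilon_2).$$
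Also $\cot(\theta/2)\sin j\theta=2j+O(\theta^2)$ on $(0,\pi)$. So (5) gives
$$G_{j,0}=\psi_0\Big(1-\frac jm\Big)-\frac1m\sum_{\nu=1}^{m-1}\psi_\nu\cot\frac{\theta_\nu}2\,\sin j\theta_\nu=\psi_0-\varepsilon_0j+O(\varepsilon_2).$$
Thus the leading block of $G$ of order $R+1$ agrees with that of the rank-one matrix $(\psi_0\mathbf 1-\varepsilon_0\boldsymbol\ell)\boldsymbol\delta_0^T$, up to $O(\varepsilon_2)$.

By the support property of $I-D_1$, only this block enters the determinant. Its order and entries are bounded in terms of $L$. Using (11), we obtain
$$
\begin{aligned}
\det\big(I-G(I-D_1)\big)&=1-\boldsymbol\delta_0^T(I-D_1)(\psi_0\mathbf 1-\varepsilon_0\boldsymbol\ell)+O(\varepsilon_2)\\
&=1-\psi_0-\gamma\varepsilon_0+O(\varepsilon_2).
\end{aligned}\tag{14}
$$

Choose $t$ by $t(1+\alpha)=\gamma E/4$, a number less than $1$. Since $h_0=1$ and $|h_\nu|\le1$,
$$1-\psi_0\le\frac{\gamma E}4,\qquad\frac{h_\nu^2}2\le\psi_\nu\le\frac{h_\nu^2}{t\alpha}.$$
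Parseval's identity on $2m$ points gives
$$\frac1m\Big(h_0^2+2\sum_{\nu=1}^{m-1}h_\nu^2+h_m^2\Big)=2E,\qquad\frac1m\sum_{\nu=1}^{m-1}h_\nu^2\,|1-e^{\mathrm i\theta_\nu}|^2\le E'.$$
As $h_m^2\le h_0^2$ and $\theta\le\frac\pi2|1-e^{\mathrm i\theta}|$ on $[0,\pi]$, it follows that
$$\varepsilon_0\ge\frac E2,\qquad\varepsilon_2\le\frac{\pi^2(1+\alpha)E'}{\gamma\alpha E}\le\frac{\pi^2c_L}{\gamma}E.$$
So (14) is at most $-\gamma E/4+O(c_LE)$, which is negative for small $c_L$. ∎

An unstable fixed point does not by itself exclude convergence from the particular initial guess zero. The next theorem settles this point.

**Theorem 8.** *Let $A$ be nonsingular, with antireflective BCs and a quadrantally symmetric PSF. Let $W$ be the linear B-spline framelet system with $L\ge2$ levels, and let $n>2^{L+1}$. Then the following holds for all $\alpha>0$ satisfying (13), with at most countably many exceptions, and for every $\mu>0$.*

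*For almost every $\mathbf g$ in a nonempty open subset of $\mathbb R^N$, the restored images produced by (1)–(2) from $\mathbf z^0=\mathbf 0$ do not converge. In particular, the residual does not tend to zero.*

*Proof.* Let $\mathcal U$ be a small open ball around the image of Lemma 6. On $\mathcal U$ the map $T$ is affine with nonsingular Jacobian $D$. So $T(\mathcal U)$ is open, and we consider $\mathbf g=A\mathbf f$ with $\mathbf f\in T(\mathcal U)$.

Let $\mathbf u^*(\mathbf f)\in\mathcal U$ solve $T(\mathbf u)=\mathbf f$. It is an affine function of $\mathbf f$ with linear part $D^{-1}$. The solutions of this equation are the minimizers of the convex function $\Phi$, and $\mathbf u^*$ is isolated among them. Hence it is the only solution.

Suppose that $T(\mathbf u^k)$ converges. By (7), $(\mathbf u^k)$ is bounded. Its increments $-B\mathbf e^k$ converge, so their limit is zero. Since $B$ is nonsingular, $\mathbf e^k\to\mathbf 0$, and therefore $\mathbf u^k\to\mathbf u^*$. The iterates then remain in $\mathcal U$ from some index on, and for that index $k$,
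$$\mathbf u^k-\mathbf u^*(\mathbf f)\in\mathcal S:=\{\mathbf v:(I-BD)^j\mathbf v\to\mathbf 0\}.\tag{15}$$
By Lemma 7, $\mathcal S$ is a proper subspace.

Let $\sigma\in\{-1,0,1\}^s$ be the sign pattern of $\mathbf S_\mu(W\mathbf u)$. Then
$$T(\mathbf u)=D_\sigma\mathbf u-\mu W^T\sigma,\qquad D_\sigma=W^T\operatorname{diag}(|\sigma|)W.$$
Fix a finite list of patterns $\sigma_0,\dots,\sigma_{k-1}$. For the data whose iterates follow this list, $\mathbf u^k$ is an affine function of $\mathbf f$. Its linear part $X_k$ satisfies
$$X_0=0,\qquad X_{j+1}=(I-BD_{\sigma_j})X_j+B.$$
By (4), $X_k$ is a rational function of $\alpha$ that tends to zero as $\alpha\to\infty$. So $\det(X_k-D^{-1})$ is a nonzero rational function of $\alpha$, independent of $\mu$.

Exclude its zeros for all finite lists. This removes countably many values of $\alpha$. For any other $\alpha$, each list makes $\mathbf f\mapsto\mathbf u^k-\mathbf u^*(\mathbf f)$ an invertible affine map. Thus (15) confines $\mathbf f$ to a countable union of proper affine subspaces, which has measure zero. ∎

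**Remark 9.** For fixed $\alpha$, condition (13) holds for all sufficiently wide blurs of a given smooth shape. If $\bar H$ samples a compactly supported Lipschitz profile at width $\omega$, then $E\asymp\omega^{-1}$ and $E'=O(\omega^{-3})$. An explicit family is the binomial blur, or discrete Gaussian,
$$h(\theta,\theta')=\cos^{2r}(\theta/2)\cos^{2r}(\theta'/2).\tag{16}$$
Here $A$ is nonsingular and $E'/E^2=O(r^{-1/2})$.

The constant $c_L$ has not been optimized, and we do not claim (13) for the examples of [4]. The images constructed above oscillate and change sign. So Theorem 8 does not conflict with the experiments reported there.

## 5 On the choice of the frame $W$

The atom in (12) contains both the outermost pixel and some inner pixels. We show that avoiding such atoms restores convergence.

Let $\Gamma_0$ be the set of the four corner pixels, $\Gamma_1$ the rest of the outermost pixels, and $\Gamma_2$ the interior. Call a tight frame *separated* if each atom is supported in one of these three sets.

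**Algorithm 1.** Run (1)–(2) with the frame given by

- the identity on the corners;
- the one-dimensional framelets on each of the four edges;
- the two-dimensional framelets on the $(n-2)\times(n-2)$ interior.

This frame is separated, and a step has the same order of cost as before.

We need a perturbed form of the linear convergence of the symmetric iteration, which is due to Lai and Yin [10] in the unperturbed case. A sequence converges *geometrically* if its distance from the limit is $O(\varrho^k)$ for some $\varrho<1$.

**Lemma 10.** *Let $S$ be symmetric with eigenvalues in $[0,1]$, let $T$ be as in (6), and let $\mathbf b^k\to\mathbf 0$ geometrically. Then every sequence satisfying*
$$\mathbf u^{k+1}=\mathbf u^k-S\big(T(\mathbf u^k)-\mathbf f\big)+\mathbf b^k$$
*converges geometrically.*

*Proof.* The component of $\mathbf u^k$ in $\ker S$ converges geometrically, say to $\mathbf a$. Write the other component as $S^{1/2}\mathbf v^k$ with $\mathbf v^k\in\operatorname{ran}S$. On $\operatorname{ran}S$, the function $\Psi(\mathbf v)=\Phi(\mathbf a+S^{1/2}\mathbf v)$ is convex and coercive, with a 1-Lipschitz piecewise affine gradient. Since $T$ is Lipschitz,
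$$\mathbf v^{k+1}=\mathbf v^k-\nabla\Psi(\mathbf v^k)+\tilde{\mathbf b}^k,$$
where $\tilde{\mathbf b}^k\to\mathbf 0$ geometrically.

For a minimizer $\mathbf v^*$, inequality (8) applied to $\Psi$ in both orders gives
$$\|\mathbf v-\nabla\Psi(\mathbf v)-\mathbf v^*\|^2\le\|\mathbf v-\mathbf v^*\|^2-\|\nabla\Psi(\mathbf v)\|^2.$$
So $(\mathbf v^k)$ is bounded.

We use Robinson's error bound [15]: a continuous piecewise affine map $F$ that has a zero satisfies $\|F(\mathbf v)\|\ge c\operatorname{dist}(\mathbf v,F^{-1}(\mathbf 0))$ on any given bounded set, for some $c\in(0,1)$. The distance $\Delta_k$ of $\mathbf v^k$ from the minimizers therefore obeys
$$\Delta_{k+1}\le\sqrt{1-c^2}\,\Delta_k+\|\tilde{\mathbf b}^k\|.$$
Thus $\Delta_k$ decays geometrically, and so does $\|\mathbf v^{k+1}-\mathbf v^k\|\le\Delta_k+\|\tilde{\mathbf b}^k\|$. ∎

**Theorem 11.** *Let $A$ have antireflective BCs and a quadrantally symmetric PSF; it may be singular. Let $W$ be a separated tight frame. For all $\alpha>0$, $\mu\ge0$, $\mathbf g$ and $\mathbf z^0\in\operatorname{ran}W$, iteration (1)–(2) converges geometrically. The limit image solves $A'A\mathbf f=A'\mathbf g$.*

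*Proof.* We use the eigenvectors of Section 2.1. Those with two sine factors span the images supported in $\Gamma_2$. Those with at least one sine factor span the images vanishing on $\Gamma_0$. So $B$ is block lower triangular with respect to $\Gamma_0,\Gamma_1,\Gamma_2$.

The eigenvectors with exactly $i$ sine factors restrict to an orthogonal basis on $\Gamma_i$. Hence each diagonal block $B_{ii}$ is symmetric, with eigenvalues in $[0,1)$.

Since $\operatorname{ran}Z=\operatorname{ran}B$, the iteration has the form (6). For a separated frame, $T$ acts independently on the three sets, so
$$\mathbf u_i^{k+1}=\mathbf u_i^k-B_{ii}\big(T_i(\mathbf u_i^k)-\mathbf f_i\big)-\sum_{j<i}B_{ij}\mathbf e_j^k,\qquad i=0,1,2.\tag{17}$$
Lemma 10 applies directly for $i=0$.

Suppose that the components before $i$ converge geometrically. Their errors then converge geometrically to a vector $\tilde{\mathbf e}$ in the kernel of the corresponding leading block $\tilde B$. Restriction to these components maps each eigenspace of $B$ into the eigenspace of $\tilde B$ for the same eigenvalue. The restriction is onto and $B$ is diagonalizable, so it maps $\ker B$ onto $\ker\tilde B$.

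Choose $\mathbf a\in\ker B$ restricting to $\tilde{\mathbf e}$, and replace $\mathbf f$ by $\mathbf f+\mathbf a$. This does not change the iterates, and the last sum in (17) now tends to zero geometrically. Lemma 10 then applies to component $i$.

Thus $\mathbf u^k$ converges geometrically. Its increments vanish in the limit, so the limit image satisfies $Z(\mathbf g-A\mathbf f)=\mathbf 0$. Since $Z=(A^2+\alpha I)^{-1}A'$, this is the stated equation. ∎

For nonsingular $A$, the residual of Algorithm 1 therefore tends to zero. In particular, the discrepancy principle stops it at every positive noise level.

## 6 The approximated Tikhonov preconditioner

We finally test the criterion on the choice (3). No symmetry of the PSF is assumed.

**Proposition 12.** *Fix $\alpha>0$ and a PSF whose symbol has a zero. Let $A$ have zero, reflective or antireflective BCs, let $C$ have periodic BCs, and let $Z$ be given by (3). For all sufficiently large $n$ there is a real $\mathbf v$ with $\mathbf v^TZA\mathbf v<0$.*

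*Proof.* After exchanging the axes if necessary, there is a zero $(\xi,\xi')$ of $h$ with $\xi\not\equiv0\pmod{2\pi}$ and $h(\cdot,\xi')\not\equiv0$. Indeed, $h(0,0)=1$, so we may assume $\xi\not\equiv0$. If $h(\cdot,\xi')$ vanishes identically, use the zero $(0,\xi')$ and exchange the axes.

Let $\chi$ be smooth, supported in $(-\frac14,\frac14)$, and equal to $1$ near $0$. Represent the first pixel index modulo $n$ in $(-n/2,n/2]$, and put
$$v(j,j')=n^{-1/2}\,\chi(j/n)\,\chi\big(j'/n-\tfrac12\big)\,e^{\mathrm i(\xi j+\xi'j')}.$$
Because $h(\xi,\xi')=0$, the entries of $C\mathbf v$ are $O(n^{-3/2})$. Hence $\|C\mathbf v\|\to0$ and $\|Z^T\mathbf v\|\to0$.

The vector $(A-C)\mathbf v$ is supported in a bounded number of rows. Its entries there are
$$n^{-1/2}\beta_j\,\chi\big(j'/n-\tfrac12\big)e^{\mathrm i\xi'j'}+O(n^{-3/2}),$$
where $\beta$ is a finite sequence independent of $n$. We claim that $\beta\ne0$.

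Let $\kappa_a=\sum_bH_{a,b}e^{\mathrm i\xi'b}$. Since $h(\cdot,\xi')$ is not constant, $\kappa_a\ne0$ for some $a\ne0$. Suppose that $a<0$, the other case being the same at the opposite edge, and take the smallest such $a$. In row $-a-1$, only this term reaches outside the image, at pixel $-1$. Apart from the common factor, periodic BCs supply the value $e^{-\mathrm i\xi}$ there. The three other BCs supply $0$, $1$ and $2-e^{\mathrm i\xi}$, respectively. Each differs from $e^{-\mathrm i\xi}$, which proves the claim.

The convolution of two nonzero finite sequences is nonzero. Consequently $\|A\mathbf v\|=O(1)$ and
$$\|C^TA\mathbf v\|\to\|\chi\|_{L^2}\,\|\bar\kappa*\beta\|>0.\tag{18}$$

Suppose that $B+B^T$ is positive semidefinite for infinitely many $n$. The norms of $A$ and $B$ are bounded independently of $n$. Along these $n$,
$$\|(B+B^T)\mathbf v\|^2\le2\|B\|\,\mathbf v^*(B+B^T)\mathbf v\le4\|B\|\,\|Z^T\mathbf v\|\,\|A\mathbf v\|\to0.$$
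Also $B^T\mathbf v=A^TZ^T\mathbf v\to\mathbf 0$. Therefore $C^TA\mathbf v=(C^TC+\alpha I)B\mathbf v\to\mathbf 0$, contradicting (18). So for large $n$ the real symmetric matrix $B+B^T$ has a negative eigenvalue. ∎

**Corollary 13.** *Take the blur (16) with zero BCs, periodic $C$, and $\alpha>1/16$. For all large odd $n$, iteration (1) with (3) converges when $\mu=0$. For each $\mu>0$, it fails to converge for some tight frame, exact data and initial guess.*

*Proof.* For odd $n$, both $A$ and $Z$ are symmetric positive definite. Moreover, $\|A\|\le1$ and $\|Z\|\le1/(2\sqrt\alpha)<2$. So the eigenvalues of $ZA$ lie in $(0,2)$. Apply Proposition 12 and Theorem 3(ii). ∎

## 7 Conclusion

The eigenvalues of $ZA$ do not govern the linearized Bregman iteration with an unmatched adjoint. The inclusion $\mathcal F(ZA)\subset\mathbb D$ guarantees convergence for every frame when the preconditioned system is solvable, and it is the exact condition for two channels and arbitrary initial guesses. When it fails, the frame matters. For antireflective BCs and symmetric blurs, the usual framelets can destroy convergence, whereas separated frames always preserve it.

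Three questions remain open:

- the exact criterion for a single channel;
- convergence with the usual framelets when $L=1$ or when (13) fails;
- the existence of a suitable frame for nonsymmetric PSFs.

We have run no numerical experiments, and we make no claim about the quality of the restorations computed by Algorithm 1.
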